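# How Many Dimensions Does Untrained Graph Convolution Need for Recommendation?

Claude

*Autonomous unpublished manuscript*

## Abstract

A LightGCN with random initial embeddings can rank every observed item above every unobserved one without training. Shen et al. (CIKM 2021) proved this for one layer when the embedding dimension exceeds $CN_{\max}^3\log(|\mathcal I|+|\mathcal U|)/N_{\min}$, where $N_{\max}$ and $N_{\min}$ are the extreme degrees of the user-item graph. In this paper, we locate the actual transition. We show that dimension
$$4\,\frac{N_{\max}^2}{N_{\min}}\log\frac{|\mathcal I|^2N_{\min}}{\delta}$$
suffices with probability $1-\delta$, and that this is optimal in the worst case, including the constant $4$. We then determine the threshold of each individual graph. If the largest user degree diverges and no user has seen more than half of the items, the success probability jumps from $0$ to $1$ at the square of an explicit Gaussian width. When users overlap little, the threshold has a closed form in the degrees. These results rest on a comparison theorem that holds for arbitrary graph filters, including LightGCN of any depth.

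## 1 Introduction

Many recommender systems represent users and items by vectors and rank items by inner products. The dimension of these vectors governs both memory and inference time. In LightGCN [2], a widely used model for collaborative filtering (CF), the vectors are obtained by propagating initial embeddings over the user-item graph.

Shen et al. [1] observed that propagation alone is already effective. They proved that one layer applied to random unit vectors ranks all observed items above all unobserved ones, with probability at least $3/4$, once
$$d>\frac{CN_{\max}^3\log(|\mathcal I|+|\mathcal U|)}{N_{\min}}.\tag{1}$$
Their proof bounds every cross term by the mutual coherence, so it does not use cancellation. For a single user, cancellation is well understood from sparse recovery [3], and a union bound over users saves a factor of order $N_{\max}$. Such arguments cannot locate the transition for a whole graph, because all users share the same item vectors and their errors are dependent. This leaves a basic question: *at which dimension does an untrained LightGCN start to rank a given graph correctly?* A second question is *how the answer changes with several layers and layer combination*.

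This paper answers the first question up to a factor $1+o(1)$ and extends the answer to general filters. The main step is to replace the Gram matrix of the embeddings by a symmetric Gaussian matrix. This changes the largest ranking error only by a lower-order amount, even when the dimension is far below the number of nodes.

Our contributions are the following.

1. We replace (1) by a bound with $N_{\max}^2$ in place of $N_{\max}^3$ and no dependence on the number of users. Its leading constant is optimal (Theorems 1 and 4).
2. As our main result, we prove a sharp threshold for each individual graph. No regularity, randomness, or bound on the number of users is assumed (Theorem 2).
3. We give a closed form in the degrees that bounds this threshold from above and equals it when users overlap little (Theorem 3).
4. We prove a two-sided, non-asymptotic theorem for arbitrary filters, and compute the threshold of $K$-layer LightGCN on regular graphs with small overlaps (Theorems 5 and 6).

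Section 2 fixes the notation. Section 3 treats one layer, and Section 4 treats general filters. Section 5 reviews earlier work, and Section 6 concludes. All proofs are in Section 7.

## 2 Preliminaries

### 2.1 Notations and Terminology

Let $\mathcal U$ be the users and $\mathcal I$ the items, with $n=|\mathcal I|\ge2$. The $\eta$ observed interactions form a bipartite graph without isolated nodes. Node $k$ has neighborhood $\mathcal N_k$ and degree $N_k$, and $N_{\max},N_{\min}$ are taken over all nodes. The normalized adjacency matrix $\tilde A$ has entry $(N_kN_l)^{-1/2}$ on each edge and zero elsewhere. A *training triple* is a triple $(u,i,j)$ with $i\in\mathcal N_u$ and $j\in\mathcal I\setminus\mathcal N_u$.

Logarithms are natural, and $C,c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. Throughout, $W$ is a symmetric matrix indexed by the nodes, with zero diagonal and independent standard Gaussian entries above the diagonal.

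**Definition 1** (Load). The load of an interaction $(u,i)$ is
$$\kappa_{ui}=N_i\sum_{l\in\mathcal N_u}\frac1{N_l}.$$
We sort the loads as $\kappa_{(1)}\ge\dots\ge\kappa_{(\eta)}$ and put $\kappa=\kappa_{(1)}$.

Every load lies between $1$ and $N_{\max}^2/N_{\min}$. Taking $i$ of largest degree in $\mathcal N_u$ shows that $\kappa\ge\max_uN_u$.

**Definition 2** (Sharp threshold). A sequence of graphs is *admissible* if $n\to\infty$ and $N_u\le n/2$ for all users. A sequence $d^*$ is a *sharp threshold* for an event if, for every fixed $\epsilon\in(0,1)$, its probability tends to $1$ whenever $d\ge(1+\epsilon)d^*$ and to $0$ whenever $1\le d\le(1-\epsilon)d^*$.

### 2.2 High-dimensional Probability

Let $Y$ and $Y'$ be centered Gaussian vectors in $\mathbb R^M$. We use the following known facts.

- **(G1)** [11] If all $\operatorname{Var}Y_t\le\sigma^2$, then $\operatorname{Var}(\max_tY_t)\le\sigma^2$ and $\mathbb E\max_t|Y_t|\le\sigma\sqrt{2\log(2M)}$. For independent standard coordinates, $\mathbb E\max_tY_t=(1+o(1))\sqrt{2\log M}$ as $M\to\infty$.
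- **(G2)** (Sudakov minoration [11]) If $\mathbb E(Y_t-Y_{t'})^2\ge r$ for all $t\ne t'$, then $\mathbb E\max_tY_t\ge c\sqrt{r\log M}$.
- **(G3)** [8, Theorem 1.2] If $|\mathbb E(Y_t-Y_{t'})^2-\mathbb E(Y'_t-Y'_{t'})^2|\le\gamma$ for all $t,t'$, then $|\mathbb E\max_tY_t-\mathbb E\max_tY'_t|\le\sqrt{\gamma\log M}$.

We also use two facts about the unit sphere $\mathbb S^{d-1}$.

- **(S1)** If $e$ is uniform on $\mathbb S^{d-1}$, then $\mathbb E\exp\langle x,e\rangle\le\exp(\|x\|^2/(2d))$. This follows by comparing even moments with those of a Gaussian.
- **(S2)** Let $d\ge3$ and $q\ge2$. Every Lipschitz function $f$ on a finite product of copies of $\mathbb S^{d-1}$, with the uniform measure, satisfies
$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt{q/d}\;\big\|\,\|\nabla f\|\,\big\|_{L^q}.$$
This is the moment bound of Aida and Stroock [13], applied to the logarithmic Sobolev inequality [12] of a manifold with Ricci curvature $d-2$.

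### 2.3 Untrained LightGCN Brief

The rows $e_k$ of the initial embedding matrix $E^{(0)}$ are independent and uniform on $\mathbb S^{d-1}$. One layer of propagation gives
$$e_u^{(1)}=\sum_{l\in\mathcal N_u}\frac{e_l}{\sqrt{N_uN_l}}.$$
We denote by $\mathcal P_d$ the event of *perfect ranking*:
$$\langle e_u^{(1)},e_i\rangle>\langle e_u^{(1)},e_j\rangle\quad\text{for all training triples }(u,i,j).$$
The theorem of [1] states that (1) implies $\mathbb P(\mathcal P_d)\ge3/4$. The full $K$-layer model scores a pair by the inner product of two rows of $\sum_{k=0}^K\alpha_k\tilde A^kE^{(0)}$. We return to it in Section 4.

## 3 On the Dimension Required by One Layer

In this section, we first find the order of the required dimension and then its exact asymptotics.

The vector $e_u^{(1)}$ is a weighted sum of item vectors, and item $i$ carries a fraction $1/\kappa_{ui}$ of the total squared weight. An interaction with a large load is therefore hard to distinguish from noise. The first theorem makes this quantitative.

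**Theorem 1.** *(a) For every graph and every $\delta\in(0,1)$, we have $\mathbb P(\mathcal P_d)\ge1-\delta$ whenever*
$$d\ \ge\ \min\left\{4\kappa\log\frac{n\eta}{\delta},\ \ \frac{4N_{\max}^2}{N_{\min}}\log\frac{n^2N_{\min}}{\delta}\right\}.\tag{2}$$
*(b) For every admissible sequence with $\kappa>1$, we have $\mathbb P(\mathcal P_d)\to0$ whenever $d\le\frac1{32}\kappa\log n$.*

**Remark 1** (Interpretations of Theorem 1). With polynomially many users and $\kappa>1$, the required dimension is $\Theta(\kappa\log n)$ on every admissible sequence. The excluded case $\kappa=1$ means that each user has one item, and then $d=2$ suffices almost surely. The hardest interactions join a popular item to a user who has many rare items.

The leading constant also depends on how the neighborhoods overlap. It is captured by the *ranking width*
$$\omega=\mathbb E\max_{(u,i,j)}\ \sum_{l\in\mathcal N_u}\sqrt{\frac{N_i}{N_l}}\,\big(W_{lj}-W_{li}\big),\tag{3}$$
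where the maximum runs over the training triples. This number depends only on the graph.

**Theorem 2** (Main result). *For every admissible sequence of graphs with $\kappa\to\infty$, the quantity $\omega^2$ is a sharp threshold for $\mathcal P_d$.*

**Remark 2** (Interpretations of Theorem 2). The graph may have communities, heavy-tailed degrees, duplicate users, or exponentially many users. The hypothesis $\kappa\to\infty$ holds as soon as the largest user degree diverges. It cannot be omitted, since a perfect matching needs only $d=2$ but has $\omega\to\infty$. By (G1) and (7) below, a single sample of $W$ estimates $\omega$ with relative standard deviation $O(1/\sqrt{\log n})$.

We next express the threshold through the degrees. Define
$$d_{\deg}=\max_{1\le r\le\eta}\kappa_{(r)}\psi(r),\qquad
\psi(r)=\begin{cases}2\big(\sqrt{\log r}+\sqrt{\log n}\big)^2,&r\le n,\\[2pt]4\log(rn),&r\ge n.\end{cases}$$
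Let $\hat r_u\in\mathbb R^{\mathcal I}$ be the row of $\tilde A$ for user $u$, scaled to unit length. Its entries are $\hat r_{ul}=\kappa_{ul}^{-1/2}$ for $l\in\mathcal N_u$, and zero otherwise. The *overlap* of the graph is
$$\rho=\max\Big\{\max_{u\ne v}\langle\hat r_u,\hat r_v\rangle,\ \max_{u,l}\hat r_{ul}^2\Big\}.$$

**Theorem 3.** *Every admissible sequence satisfies*
$$(2-o(1))\,\kappa\log n\ \le\ \omega^2\ \le\ (1+o(1))\,d_{\deg}.$$
*If in addition $|\mathcal U|\le n^{O(1)}$ and $\rho\to0$, then $\omega^2=(1+o(1))d_{\deg}$, and $d_{\deg}$ is a sharp threshold for $\mathcal P_d$.*

**Remark 3** (Interpretations of $d_{\deg}$). The maximum over $r$ weighs a few heavily loaded interactions against many lighter ones. If all users have degree $N$, all items have equal degree, and the additional hypotheses hold, the threshold is $4N\log(n\eta)$. Some condition on overlaps is needed for equality. Indeed, replacing every user by $n$ copies leaves $\omega$ unchanged, but can increase $d_{\deg}$ by a constant factor.

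Finally, the second bound in (2) is asymptotically optimal.

**Theorem 4.** *Let $a,b,p$ be integer sequences with $1\le a\le b$, $b\to\infty$ and $p\to\infty$. There are graphs with $n=2bp$ items, at most $n$ users, $N_{\min}=a$ and $N_{\max}=b$, for which*
$$\frac{4N_{\max}^2}{N_{\min}}\log(n^2N_{\min})$$
*is a sharp threshold for $\mathcal P_d$.*

## 4 A Unified Framework for Untrained Filters

In this section, we state the general result behind Theorem 2 and then apply it to the full LightGCN.

### 4.1 A Threshold for Arbitrary Graph Filters

Let $H$ and $H'$ be any real square matrices indexed by the nodes, and consider the scores
$$s_{ui}=\big(HE^{(0)}E^{(0)T}H'^T\big)_{ui}.$$
Section 3 is the case $H=\tilde A$, $H'=I$. As $d\to\infty$, the scores converge to $(HH'^T)_{ui}$. For $H=H'=\sum_k\alpha_k\tilde A^k$, this limit is the model LGCN-IDE of [1].

Let $\mathcal T$ be a nonempty set of triples $t=(u,i,j)$ that the limit orders strictly, in the sense that
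$$\gamma_t=(HH'^T)_{ui}-(HH'^T)_{uj}>0.$$
For a symmetric matrix $X$ with zero diagonal, put
$$Z_t(X)=\frac{(HXH'^T)_{uj}-(HXH'^T)_{ui}}{\gamma_t}.$$
Define $\omega_{\mathcal T}=\mathbb E\max_{t\in\mathcal T}Z_t(W)$ and $\sigma^2=\max_{t\in\mathcal T}\operatorname{Var}Z_t(W)$. For one layer and all training triples, $\omega_{\mathcal T}$ is the width (3).

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $M\ge\max\{|\mathcal T|,3\}$, $\delta\in(0,1/8)$ and $d\ge C_0\log(M/\delta)$, and set*
$$\Delta=C_0\left(\sqrt{\log M}+\sigma\sqrt{\log(1/\delta)}\right).$$
*Then*
$$\mathbb P\big(s_{ui}>s_{uj}\text{ for all }(u,i,j)\in\mathcal T\big)\ \begin{cases}\ge1-\delta,&\text{if }\sqrt d\ge\omega_{\mathcal T}+\Delta,\\ \le\delta,&\text{if }\sqrt d\le\omega_{\mathcal T}-\Delta.\end{cases}$$

**Remark 4** (Interpretations of Theorem 5). The set $\mathcal T$ need not consist of training triples. For example, it may compare each user's top 20 unobserved items under LGCN-IDE with the other unobserved items, provided there is no tie at the cutoff. The theorem then describes when a finite-dimensional model returns the same recommended sets as its infinite-dimensional limit.

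### 4.2 LightGCN with Layer Combination

**Theorem 6.** *Fix $K\ge1$ and real numbers $\alpha_0,\dots,\alpha_K$ with $\alpha_0,\alpha_1>0$, and let $H=H'=\sum_{k=0}^K\alpha_k\tilde A^k$. Consider an admissible sequence of $N$-regular graphs with $N\to\infty$, in which the largest number of items shared by two users is $o(N)$. Then*
$$(\alpha_0/\alpha_1)^2\,N^2\log(n^2N)$$
*is a sharp threshold for the event that $s_{ui}>s_{uj}$ for all training triples.*

**Remark 5** (Interpretations of Theorem 6). On these graphs, the threshold does not depend on the depth. It exceeds the threshold of Section 3 by a factor of order $N$. The cause is the user's own initial vector, whose inner products with the initial item vectors dominate the noise.

Table 1 summarizes the results.

**Table 1.** Sharp thresholds, under the hypotheses of the cited theorems.

| Model and graphs | Sufficient dimension in [1] | Sharp threshold |
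|---|---|---|
| One layer, general (Theorem 2) | Equation (1) | $\omega^2$ |
| One layer, small overlap (Theorem 3) | Equation (1) | $\max_r\kappa_{(r)}\psi(r)$ |
| One layer, worst case (Theorem 4) | Equation (1) | $4N_{\max}^2\log(n^2N_{\min})/N_{\min}$ |
| One layer, $N$-regular (Theorem 3) | $CN^2\log n$ | $4N\log(n^2N)$ |
| $K$ layers, $N$-regular (Theorem 6) | None | $(\alpha_0/\alpha_1)^2N^2\log(n^2N)$ |

## 5 Related Works

### 5.1 Random Embeddings and Sparse Recovery

The model and the event $\mathcal P_d$ are from Shen et al. [1]. For one user, the problem is essentially support recovery by maximum correlation. Fletcher, Rangan and Goyal [3] showed that, in our notation, $(8+\epsilon)\max_i\kappa_{ui}\log(n-N_u)$ noiseless Gaussian measurements suffice. The load is their signal parameter written in terms of degrees. Related bounds appear in hyperdimensional computing [4, 5], and the probability that a random projection reverses one comparison is studied in [6, 7]. The order of magnitude in the first bound of (2) follows from these methods and a union bound, and we do not claim it as new. What we add is the optimal worst-case constant and the matching upper and lower thresholds for an arbitrary family of dependent users.

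The first branch of $\psi$ is the familiar boundary for exact recovery of one sparse vector [14, 15]. Thresholds have recently been obtained for other models built on random vectors, including linear associative memories [16] and computation in superposition [17]. Bangachev et al. [18] study dimension and margin when the embeddings may be chosen for the given relevance matrix, whereas our initial embeddings are independent of the data.

### 5.2 Gaussian Comparison

Squared Gaussian widths are known to locate phase transitions in convex recovery [21], where a random subspace must avoid a cone. Our constraints are instead linear in a random Gram matrix. Approximating an $n\times n$ Wishart matrix by a Gaussian one in total variation requires $d\gg n^3$ [19], which is far above the dimensions in Theorem 3 on sparse graphs.

We therefore compare only maxima. The interpolation in our proof is Chatterjee's [8]. Nourdin, Peccati and Viens [9] extended it to non-Gaussian functionals by using a random covariance, and Koike [20] used such covariances to approximate the laws of maxima. Integration by parts for Laplace eigenfunctions was used for normal approximation by Meckes [10]. We combine these ideas on a product of spheres and control every increment in relative error.

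## 6 Conclusions

We determined the dimension at which an untrained one-layer LightGCN ranks the training data perfectly, both for individual graphs and in the worst case over given extreme degrees. The same method applies to arbitrary filters. Our results concern agreement with the training data or with the infinite-dimensional model, and they make no claim about accuracy on held-out data. For bounded $\kappa>1$ and polynomially many users, we obtained the order $\Theta(\log n)$, and the exact constant remains open.

## 7 Proofs

The proof of Theorem 5 uses only Section 2.2 and Lemma 1, so we may invoke it earlier. When an asymptotic argument splits into cases, we pass to subsequences.

### 7.1 Proof of Theorem 1

*Proof.* For an interaction $(u,i)$, put $w_l=\sqrt{N_i/N_l}$ and $y=\sum_{l\in\mathcal N_u\setminus\{i\}}w_le_l$. Then $e_u^{(1)}$ is a positive multiple of $e_i+y$, and the squared coefficients of $y$ sum to $\kappa_{ui}-1$.

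**(a)** Fix $j\notin\mathcal N_u$ and let $z=\langle e_i,e_j\rangle$. The triple fails exactly when $\langle y,e_j-e_i\rangle\ge1-z$. Put $k=\kappa_{ui}-\frac12\ge\frac12$ and $\lambda=d/(2k)$. Since $\|e_j-e_i\|^2=2(1-z)$, Markov's inequality and (S1) bound the failure probability, given $e_i$ and $e_j$, by
$$\exp\Big(\Big(\frac{\lambda^2k}{d}-\lambda\Big)(1-z)\Big)=\exp\Big(-\frac{d(1-z)}{4k}\Big).$$
Averaging over $z$ with (S1) gives
$$\mathbb P\big((u,i,j)\text{ fails}\big)\le\exp\Big(-\frac d{4k}+\frac d{32k^2}\Big)\le\exp\Big(-\frac d{4\kappa_{ui}}\Big).$$
The last step uses $\frac1k-\frac1{k+1/2}=\frac1{k(2k+1)}\ge\frac1{8k^2}$. Hence
$$1-\mathbb P(\mathcal P_d)\le n\sum_{(u,i)}\exp\Big(-\frac d{4\kappa_{ui}}\Big),\tag{4}$$
which proves that the first bound in (2) suffices.

Now let $\bar\kappa=N_{\max}^2/N_{\min}$, and suppose $d$ is at least the second bound. Then $\bar\kappa\le d/4$. The function $x\mapsto x^{-1}\exp(-d/(4x))$ increases on $(0,d/4]$, so each term of the sum in (4) is at most $(\kappa_{ui}/\bar\kappa)\exp(-d/(4\bar\kappa))$. Moreover,
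$$\sum_{(u,i)}\kappa_{ui}\le N_{\max}^2\sum_u\sum_{l\in\mathcal N_u}\frac1{N_l}=N_{\max}^2n.$$
Thus (4) is at most $n^2N_{\min}\exp(-d/(4\bar\kappa))\le\delta$.

**(b)** Choose $(u,i)$ with $\kappa_{ui}=\kappa$. Then $N_u\ge2$ and $i$ has the largest degree in $\mathcal N_u$. So all $w_l\ge1$ and $\kappa\ge2$. If $d=1$, some unobserved item has $e_j=e_i$ with probability at least $1-2^{-n/2}$, and then $\mathcal P_d$ fails. We may therefore assume that $d\ge2$ is constant or that $d\to\infty$.

Let $y_\perp$ be the component of $y$ orthogonal to $e_i$. We first show that, with probability tending to one,
$$\|y_\perp\|^2\ge8d/\log n.\tag{5}$$
If $d\to\infty$, Lemma 1 gives $\|y_\perp\|^2\ge(\kappa-1)/2\ge\kappa/4$ with probability tending to one, and (5) follows.

If $d$ is constant, condition on all vectors except one $e_l$ occurring in $y$, and pick a unit vector $\theta\perp e_i$. Then $\|y_\perp\|\ge w_l|\langle e_l,\theta\rangle-x|$ for a number $x$ fixed by the conditioning. The variable $\langle e_l,\theta\rangle$ has a fixed continuous distribution, $w_l\ge1$, and $8d/\log n\to0$. So (5) holds again.

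The cotangent of the angle between a fixed nonzero vector and a uniform direction has the law of $g/\chi_{d-1}$. Here $g$ is standard Gaussian and $\chi_{d-1}$ is an independent chi variable. Put $\tau=\sqrt{\log n/(2d)}$. We have
$$\cot\angle(e_i+y,e_i)=\frac1{\|y_\perp\|}+\cot\angle(y,e_i).$$
The first term is at most $\tau/2$ by (5). The second is at most $\tau/2$ with probability tending to one, because $e_i$ is independent of $y$ and the variables $\sqrt d\,g/\chi_{d-1}$ are tight.

Given the vectors of $\mathcal N_u$, each unobserved item independently satisfies $\cot\angle(e_i+y,e_j)\ge\tau$ with probability at least
$$\mathbb P(\chi_{d-1}^2\le2d)\,\mathbb P(g\ge\sqrt{\log n})\ge n^{-1/2-o(1)}.$$
There are at least $n/2$ unobserved items. With probability tending to one, one of them therefore scores at least as high as $i$. ∎

**Lemma 1.** *Let $e_0,e_1,\dots,e_m$ be independent and uniform on $\mathbb S^{d-1}$. Let $y=\sum_{l\ge1}a_le_l$ with $\sum_la_l^2=1$, and let $y_\perp=y-\langle y,e_0\rangle e_0$. For $2\le q\le d$,*
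$$\Big\|\tfrac d{d-1}\|y_\perp\|^2-1\Big\|_{L^q}\le C\sqrt{q/d}.$$

*Proof.* We use the standard decoupling argument for quadratic forms. Write $y_J=\sum_{l\in J}a_le_l$. For a uniformly random subset $J$ of $\{1,\dots,m\}$,
$$V:=\tfrac14(\|y\|^2-1)=\mathbb E_J\langle y_J,y_{J^c}\rangle.$$
Fix $J$ and $|\mu|\le d/2$, and let $g$ be an independent standard Gaussian vector in $\mathbb R^d$. Two applications of (S1) give
$$\begin{aligned}\mathbb E\exp\big(\mu\langle y_J,y_{J^c}\rangle\big)&\le\mathbb E\exp\frac{\mu^2\|y_J\|^2}{2d}=\mathbb E\exp\frac{\mu\langle g,y_J\rangle}{\sqrt d}\\&\le\mathbb E\exp\frac{\mu^2\|g\|^2}{2d^2}=\Big(1-\frac{\mu^2}{d^2}\Big)^{-d/2}\le\exp\frac{\mu^2}d.\end{aligned}$$
By Jensen's inequality, $\mathbb E\exp(\mu V)\le\exp(\mu^2/d)$. Taking $\mu=\pm\sqrt{qd}/2$ and using $|x|^q\le q^q(e^x+e^{-x})$ gives $\|V\|_{L^q}\le C\sqrt{q/d}$.

Conditioning on $e_0$ and using (S1), we also have $\mathbb E\exp(\mu\langle y,e_0\rangle)\le\exp(\mu^2/(2d))$ for all $\mu$. Hence $\|\langle y,e_0\rangle^2\|_{L^q}\le Cq/d$. The claim follows from $\|y_\perp\|^2=1+4V-\langle y,e_0\rangle^2$ and $d/(d-1)\le1+2/d$. ∎

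### 7.2 Proof of Theorem 2

*Proof.* Put $\xi_{uj}=\sum_l\hat r_{ul}W_{lj}$ for every user $u$ and item $j$. With $H=\tilde A$ and $H'=I$, a training triple has
$$Z_{uij}(W)=\sqrt{\kappa_{ui}}\,(\xi_{uj}-\xi_{ui}).\tag{6}$$
For a fixed interaction $(u,i)$, the variables $\xi_{ui}$ and $\xi_{uj}$, $j\notin\mathcal N_u$, involve disjoint sets of independent entries of $W$. They are therefore independent. The first has variance at most one, and the others have variance one. Hence $\sigma^2\le2\kappa$. Applying (G1) to an interaction of load $\kappa$ gives
$$\omega\ge(1-o(1))\sqrt{2\kappa\log n}.\tag{7}$$

For a nonempty set $\mathcal V$ of users with distinct neighborhoods, let $\omega_{\mathcal V}$ be the width of their training triples, and put $\ell_{\mathcal V}=\log(n^2|\mathcal V|)$. Degrees are always those of the whole graph. Theorem 5 applies to these triples with $\log M=\ell_{\mathcal V}$.

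Let $\mathcal V$ contain one user for each distinct neighborhood, and write $\ell=\ell_{\mathcal V}$. Users with equal neighborhoods impose the same constraints, so the triples of $\mathcal V$ determine $\mathcal P_d$, and $\omega_{\mathcal V}=\omega$. By Lemma 2 and (7),
$$\ell/\omega^2=O(\kappa^{-1/2})\to0,\qquad\sigma/\omega=O\big((\log n)^{-1/2}\big)\to0.$$
Fix $\delta\in(0,1/8)$. Then $\Delta=o(\omega)$. If $d\ge(1+\epsilon)\omega^2$, Theorem 5 gives $\mathbb P(\mathcal P_d)\ge1-\delta$ for large $n$.

Suppose now that $d\le(1-\epsilon)\omega^2$. If $d\le\kappa\log n/32$, Theorem 1(b) applies. Otherwise $d/\log n\to\infty$ and $\kappa=o(d)$, and there are two cases.

*Case 1: $d\ge2C_0\ell$.* For large $n$, we have $d\ge C_0(\ell+\log(1/\delta))$ and $\sqrt d\le\omega-\Delta$. Theorem 5 gives $\mathbb P(\mathcal P_d)\le\delta$.

*Case 2: $d<2C_0\ell$.* A single user has $\ell_{\{u\}}=2\log n=o(d)$, and adding a user increases this quantity by at most $\log2$. So there is $\mathcal V'\subseteq\mathcal V$ with
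$$\frac d{4C_0}\le\ell_{\mathcal V'}\le\frac d{2C_0}.$$
Lemma 2 gives $\omega_{\mathcal V'}\ge cd/\sqrt{\log n}$, so $\omega_{\mathcal V'}/\sqrt d\to\infty$. The value of $\Delta$ for $\mathcal V'$ is $O(\sqrt d)$. Theorem 5 applied to $\mathcal V'$ gives $\mathbb P(\mathcal P_d)\le\delta$ for large $n$.

Since $\delta$ was arbitrary, the theorem follows. ∎

**Lemma 2.** *If the users in $\mathcal V$ have distinct neighborhoods, none equal to $\mathcal I$, then*
$$\ell_{\mathcal V}\le C\big(\omega_{\mathcal V}\sqrt{\log n}+\log n\big).$$

*Proof.* Assign to each $u\in\mathcal V$ a pair $(i,j)$, where $i$ has the largest degree in $\mathcal N_u$ and $j\notin\mathcal N_u$. At least $|\mathcal V|/n^2$ users receive the same pair. For these users,
$$Z_{uij}(W)=W_{ij}+\sum_{l\in\mathcal N_u\setminus\{i\}}\sqrt{N_i/N_l}\,(W_{lj}-W_{li}).$$
The differences $W_{lj}-W_{li}$, $l\notin\{i,j\}$, are independent with variance two. Each coefficient that occurs is at least one and depends only on $l$. Therefore
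$$\mathbb E\big(Z_{uij}(W)-Z_{vij}(W)\big)^2\ge2|\mathcal N_u\triangle\mathcal N_v|.$$

Let $r\ge1$ be an integer. At most $(n+1)^r\le n^{2r}$ sets lie within Hamming distance $r$ of a given set. A greedy choice thus yields at least $|\mathcal V|n^{-2-2r}$ of these users at pairwise distance at least $r$. By (G2),
$$\ell_{\mathcal V}\le(4+2r)\log n+C\omega_{\mathcal V}^2/r.$$
Take $r=1+\lfloor\omega_{\mathcal V}/\sqrt{\log n}\rfloor$. ∎

### 7.3 Proof of Theorem 3

*Proof.* The general lower bound is (7). The upper bound follows from (6) and Lemma 3, with $g=\xi$ and $w_{ui}=\kappa_{ui}$.

For the last assertion, direct computation gives
$$\mathbb E\,\xi_{uj}\xi_{vj}=\langle\hat r_u,\hat r_v\rangle-\hat r_{uj}\hat r_{vj},\qquad\mathbb E\,\xi_{uj}\xi_{vj'}=\hat r_{uj'}\hat r_{vj}\quad(j\ne j').$$
So the covariance matrix of $\xi$ differs from the identity by at most $\rho$ in every entry. A difference of two variables (6) is a linear combination of the $\xi$'s whose coefficients have absolute sum at most $4\sqrt\kappa$. Replacing $\xi$ by independent standard Gaussians therefore changes its variance by at most $16\kappa\rho$. By (G3), the expected maximum changes by at most
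$$4\sqrt{\kappa\rho\log(n^2|\mathcal U|)}=o\big(\sqrt{\kappa\log n}\big).$$
Since $d_{\deg}\ge2\kappa\log n$, Lemma 3 gives $\omega^2=(1+o(1))d_{\deg}$. Finally, $\kappa\ge1/\rho\to\infty$, so Theorem 2 applies. ∎

The same argument evaluates the width of any subset of the users. In that case the loads are those of the whole graph, and the maxima defining $\kappa$, $\rho$ and $d_{\deg}$ use only the interactions of the subset.

**Lemma 3.** *Consider a finite family of users with $1\le N_u\le n/2$, where $n\to\infty$. Give their interactions positive weights $w_{ui}$, sorted as $w_{(1)}\ge w_{(2)}\ge\cdots$, and put $D=\max_rw_{(r)}\psi(r)$. Let $(g_{uj})$ be centered and jointly Gaussian with variances at most one. Assume that $g_{ui}$ is independent of $(g_{uj})_{j\notin\mathcal N_u}$ for each interaction $(u,i)$. Then*
$$S=\max_{(u,i,j)}\sqrt{w_{ui}}\,(g_{uj}-g_{ui})$$
*satisfies $\mathbb ES\le(1+o(1))\sqrt D$. If all $g_{uj}$ are independent standard Gaussians, then $\mathbb ES=(1+o(1))\sqrt D$.*

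*Proof.* Put $L=\log n$ and $\phi(x)=\sqrt{\psi(e^x)}$. Thus $\phi(x)=\sqrt{2x}+\sqrt{2L}$ for $0\le x\le L$, and $\phi(x)=2\sqrt{x+L}$ for $x\ge L$. The function $\phi$ increases, $\phi(x)/\sqrt x$ decreases, and $\phi'(x)\le x^{-1/2}$. Hence, for $x,y,\epsilon\ge0$,
$$\phi\big((1+\epsilon)x+y\big)\le\sqrt{1+\epsilon}\,\phi(x)+2\sqrt y.\tag{8}$$
Note also that $D\ge2w_{(1)}L$.

*Upper bound.* Let $G_u=\max_{j\notin\mathcal N_u}g_{uj}$. For $\lambda\ge0$, we have $\mathbb E\exp(\lambda G_u)\le\exp(L+\lambda^2/2)$. For $0\le\lambda\le\sqrt{2L}$, Jensen's inequality and the bound at $\sqrt{2L}$ improve this to $\exp(\lambda\sqrt{2L})$. Subtracting the independent variable $g_{ui}$ multiplies either bound by at most $\exp(\lambda^2/2)$. Apply Markov's inequality with $\lambda=\sqrt{2x}$ if $x\le L$, and with $\lambda=\sqrt{x+L}$ otherwise. In both cases,
$$\mathbb P\big(G_u-g_{ui}\ge\phi(x)\big)\le e^{-x}.$$
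Fix $\epsilon>0$ and use $x=(1+\epsilon)\log r+y$ for the interaction of rank $r$. By (8) and a union bound,
$$\mathbb P\Big(S>\sqrt{(1+\epsilon)D}+2\sqrt{w_{(1)}y}\Big)\le(1+1/\epsilon)e^{-y}\qquad(y\ge0).$$
Integration gives $\mathbb ES\le\sqrt{(1+\epsilon)D}+C(1+1/\epsilon)\sqrt{w_{(1)}}$. This proves the upper bound, since $w_{(1)}=o(D)$.

*Lower bound.* Let $r$ attain $D$, and mark the $r$ heaviest interactions. Group the users with marked interactions dyadically by how many they have. There are at most $\log_2n$ groups. So there are $s$ users with at least $m$ marked interactions each, where $1\le m\le n$ and $sm\ge r/(2\log_2n)$. Put
$$x=\log(sm),\qquad x_1=\min\{x,(x+L)/2\},\qquad x_2=x+L-x_1.$$
Then $x_1\ge\log m$, $x_2\ge L$ and $\sqrt{2x_1}+\sqrt{2x_2}=\phi(x)$.

For $z\ge0$, a standard Gaussian exceeds $\sqrt{2z}-1$ with probability at least $ce^{-z}$. So the maximum of $k\le e^z$ independent copies does so with probability at least $cke^{-z}$. For each of the $s$ users, consider the event that some marked item has $-g_{ui}\ge\sqrt{2x_1}-1$ and some unobserved item has $g_{uj}\ge\sqrt{2x_2}-1$. These events are independent, and each has probability at least
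$$c\,me^{-x_1}\,ne^{-x_2}=c/s.$$
For large $n$ we have $\phi(x)>2$, so $S\ge\sqrt{w_{(r)}}(\phi(x)-2)$ with probability at least $c$. By (G1), $\operatorname{Var}S\le2w_{(1)}$. Chebyshev's inequality and (8) now give
$$\mathbb ES\ge\sqrt{w_{(r)}}\,\phi(x)-C\sqrt{w_{(1)}}\ge\sqrt D-C\sqrt{w_{(1)}\log\log n}=(1-o(1))\sqrt D.\qquad∎$$

### 7.4 Proof of Theorem 4

*Proof.* Put $m=\lceil b/\log b\rceil$ and $k=b-m$. We may assume $b$ is large enough that $k\ge b/2$. Build a base graph with item classes $P,Q'$ of size $m$ and $P',Q$ of size $k$, and with three classes of users:

- $a$ *main* users, adjacent to $P\cup Q$;
- $a$ users adjacent to $P'\cup Q'$;
- $b-a$ users adjacent to $P\cup P'$.

Items in $Q\cup Q'$ have degree $a$, and all other nodes have degree $b$.

Replace each node $v$ by copies $(v,x)$ with $x\in\mathbb Z_p$. Replace each edge $(u,l)$ by the edges joining $(u,x)$ to $(l,x+\pi_{ul})$, where the shifts $\pi_{ul}$ are independent and uniform in $\mathbb Z_p$. This preserves the degrees. The result is admissible, with $n=2bp$ items and $(a+b)p\le n$ users.

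Two copies of the same user share no item. For distinct main users $u$ and $v$, the number of copies of items of $Q$ shared by $(u,x)$ and $(v,x')$ is
$$\big|\{l\in Q:\pi_{ul}-\pi_{vl}=x'-x\}\big|\sim\operatorname{Bin}(k,1/p).$$
It is at least $z=1+3k/\log p$ with probability at most $2^kp^{-z}$. There are at most $a^2p\le4^kp$ choices of $(u,v,x'-x)$, so the total probability is at most $(8/e^3)^k<1$. Fix shifts for which all these counts are below $z$.

Now consider only the copies of main users. Each has $\sum_{l\in\mathcal N_u}1/N_l\ge k/a$, so all their loads are at least $k$. Two of them share at most $z+m$ items, so their overlap is at most $(z+m)/k\to0$. Their interactions with copies of items of $P$ have load at least $bk/a$, and the number of these interactions is
$$r=apm\ge\frac{an}{2\log n}.$$
By (8), $\psi(r)\ge(1-o(1))\psi(an)=(4-o(1))\log(n^2a)$. The subset version of Theorem 3, noted after its proof, gives
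$$\omega^2\ge(4-o(1))\,\frac{b^2}a\log(n^2a).$$
Theorem 2 gives failure below the claimed threshold. Theorem 1(a), with $\delta=(n^2a)^{-\epsilon}$, gives success above it. ∎

### 7.5 Proof of Theorem 5

*Proof.* The matrix $X=E^{(0)}E^{(0)T}-I$ is symmetric with zero diagonal, and
$$s_{ui}-s_{uj}=\gamma_t\big(1-Z_t(X)\big).$$
If $\sigma=0$, all $Z_t$ vanish and the claim is immediate. Assume $\sigma>0$.

For a symmetric matrix $B$ with zero diagonal, define
$$F_B=\sqrt d\sum_{k<l}B_{kl}\langle e_k,e_l\rangle,\qquad|B|^2=\sum_{k<l}B_{kl}^2.$$
Let $B_t$ be the matrix of coefficients of the linear functional $Z_t$. Put $F_t=F_{B_t}=\sqrt d\,Z_t(X)$ and $Y_t=Z_t(W)$, with $W$ independent of the embeddings. Then $|B_t|\le\sigma$ and $\mathbb E(Y_t-Y_{t'})^2=|B_t-B_{t'}|^2$. All triples are ranked correctly exactly when $F^*:=\max_tF_t<\sqrt d$.

**Step 1: a random covariance.** Gradients are taken on the product of the spheres. A linear function on $\mathbb S^{d-1}$ is a Laplace eigenfunction with eigenvalue $-(d-1)$. Each term of $F_B$ is linear in two different vectors, so $F_B$ is an eigenfunction with eigenvalue $-2(d-1)$. Define the bilinear form
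$$\Gamma(B,B')=\frac{\langle\nabla F_B,\nabla F_{B'}\rangle}{2(d-1)}.$$
For a smooth function $\varphi$ of $F=(F_t)_t$, Green's identity and the chain rule give
$$\mathbb E\big[F_t\,\varphi(F)\big]=\sum_{t'}\mathbb E\big[\Gamma(B_t,B_{t'})\,\partial_{t'}\varphi(F)\big].\tag{9}$$

Let $\Pi_k$ be the projection orthogonal to $e_k$. Then
$$\Gamma(B,B)=\frac12\sum_k\frac d{d-1}\Big\|\Pi_k\sum_lB_{kl}e_l\Big\|^2.$$
Since $B_{kk}=0$, Lemma 1 applies to each nonzero row after normalization. As $|B|^2=\frac12\sum_{k,l}B_{kl}^2$, the triangle inequality gives
$$\big\|\Gamma(B,B)-|B|^2\big\|_{L^q}\le C|B|^2\sqrt{q/d}\qquad(2\le q\le d).$$

Let $\Xi$ be the maximum of $\big|\Gamma(B,B)/|B|^2-1\big|$ over the nonzero matrices among the $B_t$ and the differences $B_t-B_{t'}$. There are at most $M^2$ of them. Put $q_0=2\log M\ge2$. Bounding the maximum of $q$-th powers by their sum gives an absolute constant $C_1$ with
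$$\|\Xi\|_{L^q}\le C_1\sqrt{q/d}\qquad(q_0\le q\le d).\tag{10}$$
Set $\zeta=eC_1\sqrt{q_0/d}$. For $C_0$ large, we have $q_0\le d$ and $\zeta\le1/2$. By (10),
$$\mathbb E(\Xi-\zeta)_+\le\zeta^{1-q_0}\,\mathbb E\,\Xi^{q_0}\le\zeta e^{-q_0}\le M^{-2}.\tag{11}$$

**Step 2: the mean of $F^*$.** We follow the interpolation of [8, 9]. Let $\beta=(\log M)/\sigma$ and $f(x)=\beta^{-1}\log\sum_t\exp(\beta x_t)$. Then $0\le f(x)-\max_tx_t\le\sigma$. The derivatives $p_t=\partial_tf$ form a probability vector, and $\partial_t\partial_{t'}f=\beta(p_t\mathbf 1_{t=t'}-p_tp_{t'})$.

For $\theta>0$ and $0\le s\le1$, put $V_s=\sqrt s\,F+\sqrt{(1-s)\theta}\,Y$, and write $B_{tt'}=B_t-B_{t'}$. For $0<s<1$, identity (9) and Gaussian integration by parts give
$$\begin{aligned}\frac{\mathrm d}{\mathrm ds}\mathbb Ef(V_s)&=\frac12\sum_{t,t'}\mathbb E\Big[\partial_t\partial_{t'}f(V_s)\big(\Gamma(B_t,B_{t'})-\theta\,\mathbb E[Y_tY_{t'}]\big)\Big]\\&=\frac\beta4\,\mathbb E\sum_{t,t'}p_t(V_s)p_{t'}(V_s)\Big(\Gamma(B_{tt'},B_{tt'})-\theta|B_{tt'}|^2\Big).\end{aligned}$$
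For $\theta=1+\zeta$, the last bracket is at most $4\sigma^2(\Xi-\zeta)_+$. By (11), the derivative is then at most $\beta\sigma^2M^{-2}\le\sigma$. In the same way, it is at least $-\sigma$ for $\theta=1-\zeta$. Integrating over $s$ and replacing $f$ by the maximum yields
$$\sqrt{1-\zeta}\;\omega_{\mathcal T}-2\sigma\ \le\ \mathbb EF^*\ \le\ \sqrt{1+\zeta}\;\omega_{\mathcal T}+2\sigma.\tag{12}$$

**Step 3: concentration.** The function $F^*$ is Lipschitz, and almost everywhere
$$\|\nabla F^*\|^2\le\max_t\|\nabla F_t\|^2\le2(d-1)\sigma^2(1+\Xi).$$
Take $q=\log(1/\delta)\in[2,d]$. By (10), $\|\Xi\|_{L^{q/2}}\le\|\Xi\|_{L^d}\le C_1$. Hence (S2) gives $\|F^*-\mathbb EF^*\|_{L^q}\le C\sigma\sqrt q$. By Markov's inequality and (12), with probability at least $1-\delta$,
$$|F^*-\omega_{\mathcal T}|\le\zeta\,\omega_{\mathcal T}+C_2\sigma\sqrt{\log(1/\delta)}.\tag{13}$$

**Step 4: conclusion.** The constants $C_1$ and $C_2$ do not depend on $C_0$, and $\zeta\sqrt d=eC_1\sqrt{2\log M}$. We may therefore choose $C_0$ so that
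$$\zeta\sqrt d+C_2\sigma\sqrt{\log(1/\delta)}<\Delta/2.$$
Assume (13). If $\sqrt d\ge\omega_{\mathcal T}+\Delta$, then $\zeta\omega_{\mathcal T}\le\zeta\sqrt d$, and so $F^*<\omega_{\mathcal T}+\Delta/2<\sqrt d$. If $\omega_{\mathcal T}\ge\sqrt d+\Delta$, then $\zeta\le1/2$ gives
$$F^*\ge(1-\zeta)(\sqrt d+\Delta)-C_2\sigma\sqrt{\log(1/\delta)}>\sqrt d.\qquad∎$$

### 7.6 Proof of Theorem 6

*Proof.* Implied constants may depend on $K$ and the $\alpha_k$. All estimates are uniform over nodes and triples. By regularity, $|\mathcal U|=n$ and $\tilde A$ is symmetric and doubly stochastic.

We first compute the margins. For a user $u$ and an item $j$,
$$(\tilde A^3)_{uj}=N^{-3}\sum_{v\in\mathcal N_j}|\mathcal N_u\cap\mathcal N_v|\le N^{-3}\big(N+N\cdot o(N)\big)=o(1/N).$$
Entries of higher odd powers are averages of entries of $\tilde A^3$, so they are also $o(1/N)$. Even powers have no user-item entries. Therefore every training triple has $\gamma_t=(2\alpha_0\alpha_1+o(1))/N$, which is positive for large $n$.

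Next we compute the noise. For $k\ge1$, each row of $\tilde A^k$ has norm at most $N^{-1/2}$. So row $v$ of $H$ differs from $\alpha_0$ times the $v$-th coordinate vector by $O(N^{-1/2})$ in norm. Since $\operatorname{Var}(x^TWy)\le2\|x\|^2\|y\|^2$, we obtain
$$Z_t(W)=\frac{\alpha_0N}{2\alpha_1}(W_{uj}-W_{ui})+R_t,\tag{14}$$
where $R_t$ is a centered Gaussian with standard deviation $o(N)$. There are at most $n^3$ triples, so (G1) gives $\mathbb E\max_t|R_t|=o(N\sqrt{\log n})$.

The user-item entries of $W$ are independent. Lemma 3 with unit weights has $D=\psi(nN)=4\log(n^2N)$, and so
$$\omega_{\mathcal T}^2=(1+o(1))(\alpha_0/\alpha_1)^2N^2\log(n^2N).$$
For fixed $\delta$, we have $\Delta=O(\sqrt{\log n}+N)=o(\omega_{\mathcal T})$. Theorem 5 thus proves the claim for all $d\ge4C_0\log n$.

It remains to show failure when $d<4C_0\log n$. Suppose first that $d\to\infty$. Keep one interaction and $M=\lfloor\exp(d/(8C_0))\rfloor\le\sqrt n$ unobserved items. By (14) and (G1), these triples have width of order $N\sqrt d$, while $\sqrt d+\Delta=O(\sqrt d+N)$. By Theorem 5, the success probability tends to zero.

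Finally, suppose $d$ is constant. Fix $m$, and take one user with $m$ observed and $m$ unobserved items. The final embedding of each of these nodes $v$ differs from $\alpha_0e_v$ by $O(1/N)$ in mean square. With probability at least $1-2^{1-m}$, one of the observed items has $\langle e_u,e_i\rangle<0$ and one of the unobserved items has $\langle e_u,e_j\rangle>0$. The joint law of these initial vectors does not depend on $n$. Hence the limit superior of the success probability is at most $2^{1-m}$. Letting $m\to\infty$ completes the proof. ∎

## References

[1] Y. Shen, Y. Wu, Y. Zhang, C. Shan, J. Zhang, K. B. Letaief, and D. Li. How powerful is graph convolution for recommendation? *CIKM*, 2021. arXiv:2108.07567.

[2] X. He, K. Deng, X. Wang, Y. Li, Y. Zhang, and M. Wang. LightGCN: Simplifying and powering graph convolution network for recommendation. *SIGIR*, 2020.

[3] A. K. Fletcher, S. Rangan, and V. K. Goyal. Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Trans. Inf. Theory*, 2009. arXiv:0804.1839.

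[4] A. Thomas, S. Dasgupta, and T. Rosing. A theoretical perspective on hyperdimensional computing. *J. Artif. Intell. Res.*, 2021.

[5] K. L. Clarkson, S. Ubaru, and E. Yang. Capacity analysis of vector symbolic architectures. arXiv:2301.10352, 2023.

[6] Y. Luan, J. Eisenstein, K. Toutanova, and M. Collins. Sparse, dense, and attentional representations for text retrieval. *Trans. Assoc. Comput. Linguist.*, 2021.

[7] T. Tadić, C. Becker, and J. Neville. Node similarities under random projections: Limits and pathological cases. *ICLR*, 2025.

[8] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

[9] I. Nourdin, G. Peccati, and F. G. Viens. Comparison inequalities on Wiener space. *Stochastic Process. Appl.*, 2014. arXiv:1306.2430.

[10] E. Meckes. On the approximate normality of eigenfunctions of the Laplacian. *Trans. Amer. Math. Soc.*, 2009.

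[11] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[12] D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

[13] S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.

[14] C. R. Genovese, J. Jin, L. Wasserman, and Z. Yao. A comparison of the lasso and marginal regression. *J. Mach. Learn. Res.*, 2012.

[15] Z. Gao and S. Stoev. Fundamental limits of exact support recovery in high dimensions. *Bernoulli*, 2020. arXiv:1811.05124.

[16] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

[17] X. Li, L. Lin, D. Shi, J. Jiang, J. Gao, and A. Han. The ball and the box: Two geometries of computation in superposition. arXiv:2610.11744, 2026.

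[18] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[19] S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms*, 2016.

[20] Y. Koike. Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Ann. Statist.*, 2019.

[21] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Inf. Inference*, 2014.
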